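\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\ALIP}{\textsf{ALIP}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\Ag}{\mathrm{Ag}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Agent Interpolation via Inseparable Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of B\'{\i}lkov\'a, Fussner, and Kuznets that multi-agent S5 has Lyndon interpolants mentioning only the common agents. The proof builds one finite model, whose worlds are the pairs of types that no formula of the common language separates. It needs no proof calculus, canonical model, compactness, or bisimulation, and it yields an algorithm for finding interpolants. By changing one step and using the known pseudo-model semantics, we obtain the same property for S5-based distributed knowledge of non-empty groups.

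\keywords{epistemic logic \and Lyndon interpolation \and distributed knowledge}
\end{abstract}

\section{Introduction}
\label{sect:intro}

A proof of interpolation is usually built on top of some other theory of the logic at hand. A syntactic proof starts from a complete calculus and reads interpolants off its derivations. A semantic proof typically starts from canonical or saturated models and amalgamates two of them. The finer the notion of common language, the more is asked of this underlying theory.

The \emph{agent Lyndon interpolation property} (\ALIP) restricts both the polarities of atoms and the agents in an interpolant. B\'{\i}lkov\'a, Fussner, and Kuznets~\cite{BFK25} proved it for the multi-agent logic $\Sfive_n$. They design a calculus of cross-sequents, show it to be terminating and complete, interpolate its split derivations by formulas spread over several components, and then modify this construction to remove unshared agents. Lyon~\cite{Lyon26} covers a much larger class of logics using tree sequents, an algorithm that partitions the labels of a derivation, and a separate interpolation calculus. On the semantic side, Marx~\cite{Marx99} obtains Craig interpolants over the common modalities from bisimulation products, and Dvorkin~\cite{Dvorkin26} uses such products to control polarities. To prove the \ALIP{} this way, one must set up the canonical model, find a suitable pair of worlds by compactness, use compactness again to show that inclusion of common theories is a bisimulation, and transfer truth to the product.

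Our aim is a proof that uses only the definition of truth. Given $\phi\to\psi$, we record which subformulas of $\phi$ hold at one world and which subformulas of $\neg\psi$ hold at another. There are finitely many such pairs of \emph{types}, and those that no common formula separates already form an $\Sfive_n$-model. All agents are treated alike in this model, and the restriction on agents takes two sentences to verify. The whole proof consists of Lemmas~\ref{lem:merge}, \ref{lem:sat}, and~\ref{lem:model} and Theorem~\ref{th:main}. We also recover the sequent form of the theorem from~\cite{BFK25} and its effectiveness. The completeness of their calculus is neither used nor reproved.

The ingredients have earlier sources. Finite models made of inseparable pairs were used by Smory\'nski~\cite{Smorynski78} for $\mathsf{GL}$; see Shamkanov~\cite{Shamkanov11} for the Lyndon version. Closest to our argument is ten Cate's proof of Lyndon interpolation for $\mathsf{K}$ by eliminating pairs of types~\cite{tenCate22}, which follows~\cite{BCV15}. Formula~\eqref{eq:merge} and the procedure in Corollary~\ref{cor:effective} come from that method, and our accessibility relation is the usual one for filtrations of $\Sfive$. What we add is their combination for $\Sfive_n$, together with the observation that the agent condition holds automatically once types are taken from actual worlds.

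\section{Preliminaries}
\label{sect:prelim}

As in~\cite{BFK25}, formulas are in negation normal form:
\[
\phi ::= \bot \mid \top \mid p \mid \neg p \mid (\phi\wedge\phi) \mid (\phi\vee\phi) \mid \Box_a\phi \mid \Diamond_a\phi,
\]
where $p$ is an atom and $a$ belongs to a set $A$ of $n\geq 1$ agents. The negation $\neg\phi$ is given by De~Morgan duality, so that $\neg\neg\phi=\phi$, and $\phi\to\psi$ abbreviates $\neg\phi\vee\psi$. The empty conjunction is $\top$ and the empty disjunction is $\bot$.

We write $\Sub(\phi)$, $\Lit(\phi)$, and $\Ag(\phi)$ for the sets of subformulas, literals, and agents of $\phi$. The \emph{literals} $p$ and $\neg p$ are indivisible: $p$ is not a subformula of $\neg p$. Thus, $p$ occurs positively in $\phi$ iff $p\in\Lit(\phi)$, and negatively iff $\neg p\in\Lit(\phi)$. An \emph{$a$-formula} is a formula of the form $\Box_a\chi$ or $\Diamond_a\chi$.

\begin{definition}[Semantics]
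A \emph{model} $(W,R,V)$ consists of a set $W\neq\varnothing$ of worlds, an equivalence relation $R_a$ on $W$ for each agent $a$, and a set $V(p)\subseteq W$ for each atom $p$. An atom $p$ is true at $w$ iff $w\in V(p)$, and the Boolean clauses are classical. The formula $\Box_a\chi$ (resp.\ $\Diamond_a\chi$) is true at $w$ iff $\chi$ is true at every (resp.\ some) world of $R_a(w):=\{v\mid wR_av\}$. The logic $\Sfive_n$ is the set of formulas true at all worlds of all models.
\end{definition}

We need two immediate facts. The first holds by reflexivity, and the second because $wR_av$ implies $R_a(w)=R_a(v)$.
\begin{description}
\item[(F1)] If $\Box_a\chi$ is true at a world, then so is $\chi$.
\item[(F2)] If $wR_av$, then the same $a$-formulas are true at $w$ and at $v$.
\end{description}

\begin{definition}[\ALIP]
A logic $\mathsf L$ has the \ALIP{} iff for every $\phi\to\psi\in\mathsf L$ there is an \emph{interpolant} $\delta$ with $\phi\to\delta\in\mathsf L$, $\delta\to\psi\in\mathsf L$, and
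\[
\Lit(\delta)\subseteq\Lit(\phi)\cap\Lit(\psi),
\qquad
\Ag(\delta)\subseteq\Ag(\phi)\cap\Ag(\psi).
\]
\end{definition}

\section{Inseparable Types}
\label{sect:types}

Fix two formulas $\alpha$ and $\beta$, which will later be $\phi$ and $\neg\psi$. Call $\delta$ \emph{common} iff
\[
\Lit(\delta)\subseteq\Lit(\alpha),\qquad
\Lit(\neg\delta)\subseteq\Lit(\beta),\qquad
\Ag(\delta)\subseteq\Ag(\alpha)\cap\Ag(\beta).
\]

\begin{definition}[Types and separation]
The \emph{$\alpha$-type of a world} is the set of all subformulas of $\alpha$ true at it. An \emph{$\alpha$-type} is the $\alpha$-type of some world of some model. A formula is \emph{true (false) on} an $\alpha$-type $\Gamma$ iff it is true (false) at every world, of every model, whose $\alpha$-type is exactly $\Gamma$. The same terms apply to $\beta$.

A \emph{pair} $(\Gamma,\Delta)$ consists of an $\alpha$-type $\Gamma$ and a $\beta$-type $\Delta$. A \emph{separator} for it is a common formula that is true on $\Gamma$ and false on $\Delta$. A pair without a separator is \emph{inseparable}.
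\end{definition}

There are finitely many types. The definition is symmetric: exchanging $\alpha$ and $\beta$ turns a separator $\delta$ for $(\Gamma,\Delta)$ into the separator $\neg\delta$ for $(\Delta,\Gamma)$.

\begin{lemma}[Merging]
\label{lem:merge}
Let $X$ be a set of $\alpha$-types and $Y$ a set of $\beta$-types. If every $(\Gamma,\Delta)\in X\times Y$ has a separator $\delta_{\Gamma,\Delta}$, then
\begin{equation}
\label{eq:merge}
\delta:=\bigvee_{\Gamma\in X}\ \bigwedge_{\Delta\in Y}\delta_{\Gamma,\Delta}
\end{equation}
is common, true on every type in $X$, and false on every type in $Y$.
\end{lemma}
\begin{proof}
No new literals or agents are introduced. On $\Gamma\in X$, the disjunct indexed by $\Gamma$ is true. On $\Delta\in Y$, the conjunct indexed by $\Delta$ is false in every disjunct. \qed
\end{proof}

Write $\Gamma\sim_a\Gamma'$ iff $\Gamma$ and $\Gamma'$ contain the same $a$-formulas, and $(\Gamma,\Delta)\sim_a(\Gamma',\Delta')$ iff $\Gamma\sim_a\Gamma'$ and $\Delta\sim_a\Delta'$. These are equivalence relations.

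\begin{definition}[Saturated set]
A set $W$ of pairs is \emph{saturated} iff for every $(\Gamma,\Delta)\in W$:
\begin{description}
\item[(S1)] $\Gamma\cup\Delta$ does not contain both $p$ and $\neg p$ for any atom $p$;
\item[(S2)] if $\Diamond_a\chi\in\Gamma\cup\Delta$, then $\chi\in\Gamma'\cup\Delta'$ for some $(\Gamma',\Delta')\in W$ with $(\Gamma',\Delta')\sim_a(\Gamma,\Delta)$.
\end{description}
\end{definition}

\begin{lemma}[Saturation]
\label{lem:sat}
The set of inseparable pairs is saturated.
\end{lemma}
\begin{proof}
We find a separator for any pair $(\Gamma,\Delta)$ that violates one of the conditions with respect to this set.

Suppose (S1) fails. A type cannot contain opposite literals, so $\ell\in\Gamma$ and $\neg\ell\in\Delta$ for some literal $\ell$. Then $\ell$ is a separator.

Suppose (S2) fails for $\Diamond_a\chi$. By symmetry, assume $\Diamond_a\chi\in\Gamma$. Consider the following sets of $\alpha$-types and $\beta$-types, respectively:
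\[
X:=\{\Gamma'\mid \Gamma'\sim_a\Gamma \text{ and } \chi\in\Gamma'\},
\qquad
Y:=\{\Delta'\mid\Delta'\sim_a\Delta\}.
\]
Since (S2) fails, every pair in $X\times Y$ has a separator. Take $\delta$ from Lemma~\ref{lem:merge}. We claim that $\Diamond_a\delta$ is a separator for $(\Gamma,\Delta)$.
\begin{itemize}
\item \emph{It is true on $\Gamma$.} If $w$ has $\alpha$-type $\Gamma$, then $\chi$ is true at some $v\in R_a(w)$. By (F2), the $\alpha$-type of $v$ is in $X$, so $\delta$ is true at $v$.
\item \emph{It is false on $\Delta$.} If $w$ has $\beta$-type $\Delta$, then by (F2) every $v\in R_a(w)$ has its $\beta$-type in $Y$, so $\delta$ is false at $v$.
\item \emph{It is common.} As $\delta$ is common and $a\in\Ag(\alpha)$, we only need $a\in\Ag(\beta)$. If this failed, $Y$ would contain all $\beta$-types and $\delta$ would be false at every world of every model, whereas $\Diamond_a\delta$ is true at a world of $\alpha$-type $\Gamma$. \qed
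\end{itemize}
\end{proof}

\begin{lemma}[Model construction]
\label{lem:model}
Let $W\neq\varnothing$ be saturated. In the model with worlds $W$, relations $\sim_a$, and $V(p):=\{(\Gamma,\Delta)\in W\mid p\in\Gamma\cup\Delta\}$, each world $(\Gamma,\Delta)$ satisfies every $\theta\in\Gamma\cup\Delta$.
\end{lemma}
\begin{proof}
We use induction on $\theta$, for all worlds at once. Let $\theta\in\Gamma$; the case $\theta\in\Delta$ is the same.
\begin{itemize}
\item The constant $\top$ is true, and $\bot$ belongs to no type.
\item If $\theta=p$, it is true by the definition of $V$. If $\theta=\neg p$, it is true by (S1).
\item If $\theta$ is a conjunction (disjunction), then $\Gamma$, being the type of a world, contains both conjuncts (some disjunct). Apply the induction hypothesis.
\item If $\theta=\Box_a\chi$ and $(\Gamma',\Delta')\sim_a(\Gamma,\Delta)$ in $W$, then $\Box_a\chi\in\Gamma'$, so $\chi\in\Gamma'$ by (F1). By the induction hypothesis, $\chi$ is true at $(\Gamma',\Delta')$.
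\item If $\theta=\Diamond_a\chi$, apply the induction hypothesis to the pair given by (S2). \qed
\end{itemize}
\end{proof}

The lemma makes no claim about formulas \emph{missing} from a type, and this is why polarities are respected. The two types of a pair need not agree on shared atoms. Only a clash between $\ell\in\Gamma$ and $\neg\ell\in\Delta$ must be excluded, and such an $\ell$ always has the right polarity.

\section{Lyndon Interpolation with Agents for $\Sfive_n$}
\label{sect:alip}

\begin{theorem}[\ALIP{} for $\Sfive_n$]
\label{th:main}
For every $n\geq1$, the logic $\Sfive_n$ has the \ALIP.
\end{theorem}
\begin{proof}
Let $\phi\to\psi\in\Sfive_n$, and put $\alpha:=\phi$ and $\beta:=\neg\psi$. Let $X$ consist of the $\alpha$-types containing $\phi$, and $Y$ of the $\beta$-types containing $\neg\psi$. By Lemmas~\ref{lem:sat} and~\ref{lem:model}, an inseparable pair in $X\times Y$ would be a world satisfying $\phi\wedge\neg\psi$, so there is none. Hence, Lemma~\ref{lem:merge} gives a common $\delta$ that is true wherever $\phi$ is true and false wherever $\psi$ is false. Since $\Lit(\neg\delta)\subseteq\Lit(\neg\psi)$ is equivalent to $\Lit(\delta)\subseteq\Lit(\psi)$, this $\delta$ is an interpolant. \qed
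\end{proof}

\begin{example}
For $\Diamond_a\Box_b p\to\Box_c\Diamond_c\Diamond_a p$, we have $\alpha=\Diamond_a\Box_b p$ and $\beta=\Diamond_c\Box_c\Box_a\neg p$. Let $\alpha\in\Gamma$ and $\beta\in\Delta$. As $\Delta$ comes from a world and $R_c$ is symmetric, $\Box_a\neg p\in\Delta$, so every $\Delta'\sim_a\Delta$ contains $\neg p$. Every $\Gamma'$ containing $\Box_b p$ contains $p$. Thus, $p$ separates all these pairs $(\Gamma',\Delta')$, and the proof of Lemma~\ref{lem:sat} produces, up to repetitions, the interpolant $\Diamond_a p$.
\end{example}

The proof in~\cite{BFK25} is effective, and so is ours.

\begin{corollary}[Effectiveness]
\label{cor:effective}
$\Sfive_n$ has the finite model property and is decidable. Given $\phi\to\psi\in\Sfive_n$, one can compute an interpolant with $O(4^N)$ distinct subformulas, where $N:=|\Sub(\phi)|+|\Sub(\psi)|$.
\end{corollary}
\begin{proof}
The two types of a single world form an inseparable pair. So, by Lemmas~\ref{lem:sat} and~\ref{lem:model} with $\beta:=\top$, every satisfiable $\alpha$ is satisfied in a model with at most $2^{|\Sub(\alpha)|}$ worlds. Satisfiability is therefore decidable. In particular, the types can be listed: $\Gamma\subseteq\Sub(\alpha)$ is a type iff $\bigwedge\Gamma\wedge\bigwedge_{\chi\in\Sub(\alpha)\setminus\Gamma}\neg\chi$ is satisfiable.

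Now put $\alpha:=\phi$ and $\beta:=\neg\psi$, and let $W$ initially contain all pairs. While some pair in $W$ violates (S1) or (S2), remove it and store a separator for it. The proof of Lemma~\ref{lem:sat} builds this separator from those already stored: it is a literal, a formula $\Diamond_a\bigvee\bigwedge\delta_{\Gamma',\Delta'}$, or, in the symmetric case, a formula $\Box_a\bigwedge\bigvee\delta_{\Gamma',\Delta'}$. The final $W$ is saturated, so by Lemma~\ref{lem:model} every pair with $\phi\in\Gamma$ and $\neg\psi\in\Delta$ has been removed. Merging their separators gives an interpolant, as in Theorem~\ref{th:main}. There are at most $2^N$ removals, and each of them, like the final merge, adds $O(2^N)$ subformulas. \qed
\end{proof}

In~\cite{BFK25}, the \ALIP{} is derived from a theorem about depth-$0$ sequents of the calculus $\sharp\Sfive_n$. That theorem follows too: in their terminology, the next corollary says that $0{:}\delta$ is a \textsf{SALIP} interpolant of the split sequent $\Lambda;\Pi$.

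\begin{corollary}[Sequent form]
Let $\Lambda$ and $\Pi$ be finite sets of formulas such that the sequent $\Lambda,\Pi$ is derivable in $\sharp\Sfive_n$, and put $\lambda:=\bigvee\Lambda$ and $\pi:=\bigvee\Pi$. Then there is a $\delta$ such that $\neg\delta\to\lambda$ and $\delta\to\pi$ belong to $\Sfive_n$ and
\[
\Lit(\neg\delta)\subseteq\Lit(\lambda),\qquad
\Lit(\delta)\subseteq\Lit(\pi),\qquad
\Ag(\delta)\subseteq\Ag(\lambda)\cap\Ag(\pi).
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main}, it suffices to show $\neg\lambda\to\pi\in\Sfive_n$, that is, to check soundness. A cross-sequent is a finite family of sets of formulas, called components, partitioned into $a$-clusters for each $a$. To refute it is to assign worlds of a model to its components so that every formula is false at the world of its component and each $a$-cluster lands in one $R_a$-class. An axiom has a component containing $\top$ or two opposite literals, so it cannot be refuted. Read upward, a rule does one of the following:
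\begin{itemize}
\item adds both disjuncts of a disjunction, or branches on the conjuncts of a conjunction;
\item given $\Diamond_a\chi$, adds $\chi$ to a component of the same $a$-cluster;
\item given $\Box_a\chi$, adds to the same $a$-cluster a new component $\{\chi\}$, which is alone in its other clusters.
\end{itemize}
A refutation of the conclusion refutes some premise; in the last case, send the new component to an $R_a$-related world where $\chi$ is false. So no derivable cross-sequent can be refuted. \qed
\end{proof}

\section{Distributed Knowledge}
\label{sect:distr}

The \ALIP{} for $\Sfive$-based distributed knowledge is left open in~\cite{BFK25}, where the obstacle is termination of proof search. Murai, Liu, and Sano~\cite{MLS26} prove the Craig version with common agents by means of analytic cuts and give references to earlier proofs. We are not aware of a proof of the Lyndon version. Our argument involves no proof search and needs only one change.

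The language now has modalities $\Box_G$ and $\Diamond_G$ for all non-empty $G\subseteq A$. They are interpreted by $R_G:=\bigcap_{a\in G}R_a$, and $\Ag(\phi)$ is the union of the groups occurring in $\phi$. Let $\Sfive_D$ be the set of valid formulas. A \emph{pseudo-model} has, instead, an arbitrary equivalence relation $R_G$ for each group $G$, subject to $R_G\subseteq R_H$ whenever $H\subseteq G$. We use one known result~\cite[Fact~2.5]{MLS26}: \emph{a formula belongs to $\Sfive_D$ iff it is true at all worlds of all pseudo-models.}

\begin{theorem}[\ALIP{} for $\Sfive_D$]
The logic $\Sfive_D$ of distributed knowledge of non-empty groups has the \ALIP.
\end{theorem}
\begin{proof}
Repeat Sect.~\ref{sect:types} and the proof of Theorem~\ref{th:main} with pseudo-models in place of models and groups in place of agents. Here a \emph{$G$-formula} is any $\Box_H\chi$ or $\Diamond_H\chi$ with $H\subseteq G$. Facts (F1) and (F2) still hold, the latter because $R_G\subseteq R_H$ for such $H$. Since $\sim_G$ is contained in $\sim_H$ for $H\subseteq G$, Lemma~\ref{lem:model} builds a pseudo-model.

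The only step to change is the choice of separator for $\Diamond_G\chi\in\Gamma$ in Lemma~\ref{lem:sat}. Define $X$, $Y$, and $\delta$ using $\sim_G$. As before, $\Diamond_G\delta$ is true on $\Gamma$. Put $H:=G\cap\Ag(\beta)$. If $H$ were empty, $Y$ would contain all $\beta$-types, giving the same contradiction as before. So $H$ is a group, and $\Diamond_H\delta$ is common because $G\subseteq\Ag(\alpha)$. It is true on $\Gamma$ because $R_G\subseteq R_H$. Every $G$-formula in $\Sub(\beta)$ is an $H$-formula, so $Y=\{\Delta'\mid\Delta'\sim_H\Delta\}$, and $\Diamond_H\delta$ is false on $\Delta$ by (F2). Hence, $\Diamond_H\delta$ is a separator. \qed
\end{proof}

\section{Conclusion and Future Work}

The \ALIP{} for $\Sfive_n$ follows from the fact that the inseparable pairs of types form a model. The polarity condition is checked once, at a clash of literals, and the agent condition once, at a diamond without a witness. The same argument computes interpolants and, over pseudo-models, covers distributed knowledge.

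We have treated only local consequence, and our interpolants depend on both sides of the implication. It would be interesting to see whether uniform interpolation with polarities and agents admits an equally short treatment.

\end{document}
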